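# Kernel density estimation on Riemannian manifolds under a one-sided bound on the Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a compact connected Riemannian manifold of dimension $d$ without boundary, Pelletier's kernel estimator has mean integrated squared error $O(n^{-4/(d+4)})$ when the Hessian of the density is bounded. We obtain the same rate when the Hessian is bounded on one known side only, that is, for semiconvex or for semiconcave densities. These need not be differentiable. The estimator is a penalized minimum, or maximum, of kernel estimators with ellipsoidal supports, and it does not use the value of the bound. Its $L^p$ error has the minimax order $n^{-2/(d+4)}$ for every $1\le p<d+4$, and no estimator has this order for $p>d+4$. Among linear estimators, the minimax mean integrated squared error on the semiconvex class is of the larger order $n^{-3/(d+3)}$. For differences of two semiconvex functions, a second estimator, which uses the bound and $p$, attains the minimax $L^p$ rate for every finite $p\neq d+4$.

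*Index Terms* **— Kernel density estimation, Riemannian manifolds, semiconvex functions, bandwidth matrices, minimax rates.**

## 1 Introduction

Probability models on a compact manifold are often built from the geodesic distance, and the distance has creases along the cut locus. The Riemannian normal density (Pennec, 2006), for example, fails to be differentiable on every compact manifold. Its second derivatives along geodesics are bounded below but not above.

Pelletier (2005, Theorem 3.1) introduced a kernel estimator on compact manifolds and proved that its mean integrated squared error is $O(n^{-4/(d+4)})$ for twice differentiable densities with bounded Hessian. In this paper we remove half of that hypothesis and keep the rate. Estimation by eigenfunction expansions goes back to Hendriks (1990). Pelletier's estimator has since been studied pointwise and uniformly (Henry and Rodriguez, 2009), with variable bandwidth (Henry et al., 2013) and with kernels of higher order (Chen and Li, 2026). Other work treats unknown submanifolds (Berenfeld and Hoffmann, 2021), Besov classes on metric spaces (Cleanthous et al., 2020) and spectral sparsity (Klopp and Noskov, 2026). These methods do not adapt to the direction of a crease. We show that under a one-sided bound all linear estimators lose Pelletier's rate. For $d\ge5$, so does his estimator with any small deterministic bandwidth function, even one chosen with knowledge of the density.

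The closest earlier work concerns convex functions on Euclidean domains. The entropy bound of Bronshtein (1976), combined with general theory (Birgé, 1983; Yang and Barron, 1999), gives abstract estimators with squared $L^2$ risk of order $n^{-4/(d+4)}$, and we do not claim this existence statement as new. Attaining the rate explicitly has proved harder. In convex regression, least squares is suboptimal for $d\ge5$ (Kur et al., 2024), and Kur and Putterman (2022) constructed polynomial-time estimators that are optimal up to logarithmic factors. Our estimator is a kernel estimator, loses no logarithm for $p<d+4$, and works in every dimension. We also locate the exponent $p=d+4$ at which the $L^p$ rate changes. For $d=1$ this is the familiar elbow of Besov theory (Donoho et al., 1996). To our knowledge, neither an optimal kernel estimator in all dimensions nor this threshold for $d\geq2$ was known, even in the flat case.

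Several of our tools have antecedents. Dümbgen (2003) used the sign of the bias of a convex curve to build confidence bands. Bandwidth matrices depending on the point appear in Terrell and Scott (1992), and penalties that grow with the distance from a reference bandwidth in Lepski et al. (1997). Our geometric lemma is a functional relative of the economic cap covering (Bárány and Larman, 1988) and of its refinement by polarity (Arya et al., 2022). We prove it with the logarithmic Laplace transform, an idea from Klartag (2006). The second estimator uses a multiscale fit in the manner of Nemirovski (1985).

The estimator is defined in Section 2. Its rates are established in Section 3, and lower bounds in Section 4.

## 2 Definition and first properties

Let $(M,g)$ be a smooth compact connected Riemannian manifold without boundary, of dimension $d\ge1$, with volume measure $v_g$, volume $V$ and diameter $D$. We observe i.i.d. points $X_1,\dots,X_n$ with density $f$ with respect to $v_g$. The norm of $L^p(M)$ is written $\|\cdot\|_p$. We denote by $\lambda$ the Lebesgue measure, by $B$ the closed unit ball of $\mathbb R^d$, and by $\|H\|$ the operator norm of a matrix. A Borel field of orthonormal frames identifies each $T_xM$ with $\mathbb R^d$.

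For a function $w$ on $M$ and a function $u$ on $\mathbb R^d$, put
$$\delta w(x,z)=w(\exp_xz)+w(\exp_x(-z))-2w(x),\qquad \delta_0u(y,z)=u(y+z)+u(y-z)-2u(y).$$
A continuous function $w$ is *$L$-semiconvex* if
$$\delta w(x,z)\ge-L|z|^2\quad\text{for all }x\in M,\ z\in T_xM.\tag{1}$$
Equivalently, $t\mapsto w(\gamma(t))+Lt^2/2$ is convex along every unit speed geodesic $\gamma$. It is therefore enough to check (1) for small $z$. For twice differentiable $w$, the condition reads $\nabla^2w\ge-Lg$. We call $w$ *$L$-semiconcave* if $-w$ is $L$-semiconvex.

Let $\mathcal S(L)$ be the class of $L$-semiconvex densities and $\mathcal S^-(L)$ that of $L$-semiconcave densities. Let $\mathcal D(L)$ be the class of densities that are differences of two $L$-semiconvex functions. Then $\mathcal S(L)\cup\mathcal S^-(L)\subset\mathcal D(L)$, and a density as in Pelletier's theorem belongs to $\mathcal S(L)\cap\mathcal S^-(L)$ for some $L$.

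**Remark 2.1** The function $d_g^2(\cdot,\mu)$ is Lipschitz and semiconcave, uniformly in $\mu$ (Cordero-Erausquin et al., 2001). Hence the normal densities proportional to $\exp(-d_g^2(\cdot,\mu)/2\sigma^2)$, with $\sigma$ fixed, and all their mixtures lie in one class $\mathcal S(L)$. Such a normal density is not differentiable at a point farthest from $\mu$. Indeed, the distance is maximal there, and yet decreases at unit speed along a minimizing geodesic.

Fix a bounded Borel function $K\ge0$ on $\mathbb R_+$, vanishing outside $[0,1]$, with $\int_{\mathbb R^d}K(|z|)dz=1$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $M$, $K$, $L$ and the exponent $p$ of the loss.

Fix also finitely many charts $\varphi$ whose ranges contain $4B$ and such that the sets $\varphi^{-1}(B)$ cover $M$. In a chart we write $y=\varphi(x)$ and $T_x=d\varphi_x$. There are $\Gamma\ge1$ and $r_1>0$, depending only on $M$, such that for $y\in3B$ and $|z|\le r_1$,
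$$\|T_x\|,\ \|T_x^{-1}\|\le\Gamma,\qquad|\varphi(\exp_xz)-y-T_xz|\le\Gamma|z|^2.\tag{2}$$
We take $r_1$ so small that $\varphi(\exp_xz)$ and $y+T_xz$ are within $1/2$ of $y$.

**Proposition 2.2** *Let $w$ be $L$-semiconvex.*

*(i) The oscillation of $w$ is at most $LD^2$, and $w$ is Lipschitz with constant $3LD/2$.*

*(ii) For each chart there is a convex $C$-Lipschitz function $u$ on $\mathbb R^d$ such that*
$$\delta w(x,z)\le\delta_0u(y,T_xz)+C|z|^2\qquad(y\in B,\ |z|\le r_1).$$

*(iii) Conversely, let $u$ be $\Lambda$-Lipschitz, supported in $2B$, with $\delta_0u(y,z)\ge-\Lambda|z|^2$. Then $u\circ\varphi$, extended by zero, is $C_M\Lambda$-semiconvex, where $C_M$ depends only on $M$.*

**Proof:** At a maximum point $x_0$, (1) gives $w(\exp_{x_0}z)\ge w(x_0)-L|z|^2$, which bounds the oscillation. For $0<t\le D$, the slope of the convex function $s\mapsto w(\gamma(s))+Ls^2/2$ on $[0,t]$ is at most its slope on $[0,D]$, hence at most $3LD/2$. This proves (i).

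For any $\Lambda$-Lipschitz function $w$ on $M$, with $\bar w=w\circ\varphi^{-1}$, (2) gives
$$|\delta w(x,z)-\delta_0\bar w(y,T_xz)|\le C_M\Lambda|z|^2\qquad(y\in3B,\ |z|\le r_1).$$
This proves (iii). If $w$ is $L$-semiconvex, it also shows that $u=\bar w+C|y|^2$ has nonnegative second differences for small increments. So $u$ is convex and Lipschitz on $3B$. It extends to $\mathbb R^d$, with the same properties, by infimal convolution with a multiple of the norm. This proves (ii). $\square$

In particular, every $f\in\mathcal D(L)$ satisfies
$$1+f\le b_L:=1+1/V+2LD^2,$$
and $\mathcal D(L)$ is relatively compact for the uniform norm.

Let $\theta_x(\cdot)$ be the volume density function, so that $dv_g=\theta_x(\exp_xz)\,dz$ in normal coordinates at $x$. Choose $r_0\le r_1$, below the injectivity radius, such that $1/2\le\theta_x\le2$ on the ball of radius $r_0$ about every $x$. For an invertible matrix $H$ with $\|H\|\le r_0$, set
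$$f_H(x)=\frac1n\sum_{i=1}^n\frac{K(|H^{-1}\exp_x^{-1}X_i|)}{|\det H|\,\theta_x(X_i)},\tag{3}$$
where terms with $d_g(x,X_i)>r_0$ are zero. Since $\theta_x(x')=\theta_{x'}(x)$, the choice $H=rI$ gives Pelletier's estimator with bandwidth $r$. The mean of $f_H(x)$ is $K_Hf(x)=\int K(|z|)f(\exp_xHz)dz$, and by symmetry
$$K_Hf(x)-f(x)=\frac12\int K(|z|)\,\delta f(x,Hz)\,dz.\tag{4}$$

We now choose the matrices. Let $r_n=n^{-1/(d+4)}$ and $A=128(d+4)^3(1+\sup K)$. For $j\ge1$ define
$$\varepsilon_j=2^jr_n^2,\qquad a_j=\sqrt{\varepsilon_j/j},\qquad\nu_j=\frac{Aj}{n\varepsilon_j^2},\qquad\eta_j=\frac{\nu_j}{d\,a_j^{d-1}},$$
$$\mathcal H_j=\{H\in\eta_j\mathbb Z^{d\times d}:\ \|H\|\le a_j,\ |\det H|\ge\nu_j\}.$$
Here $\varepsilon_j$ is a target accuracy. The bound $a_j$ limits the length of the ellipsoid $HB$, and $\nu_j$ guarantees that its volume is large enough for this accuracy. Some of the sets $\mathcal H_j$ may be empty.

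Let $J$ be the smallest $j$ with $\nu_j\le\varepsilon_j^d$. Then
$$J\asymp\log n,\qquad\varepsilon_J\asymp(\log n/n)^{1/(d+2)}.\tag{5}$$
Throughout, $n\ge n_0$, where $n_0$ depends only on $M$ and $K$. It is large enough that $\varepsilon_J<\min(1,r_0^2)$ and $4\varepsilon_J\le a_J$. The estimator is
$$\hat f_n(x)=\min_{1\le j\le J}\ \min_{H\in\mathcal H_j}\big\{f_H(x)+\varepsilon_j(1+f_H(x))\big\}.\tag{6}$$
For semiconcave densities we use
$$\hat f_n^-(x)=\max_{1\le j\le J}\ \max_{H\in\mathcal H_j}\big\{f_H(x)-\varepsilon_j(1+f_H(x))\big\}.$$
Neither depends on $L$ or $p$.

By (1) and (4), no ellipsoid underestimates a semiconvex density by much. The smallest penalized estimate is therefore nearly the best one, and no pairwise comparison of bandwidths is needed.

**Proposition 2.3** *(i) If $\|H_0\|\le a_j$ and $|\det H_0|\ge4^d\nu_j$, there is $H\in\mathcal H_j$ with $HB\subset H_0B$. In particular, $\mathcal H_J$ contains a matrix of norm at most $4\varepsilon_J$.*

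*(ii) The cardinality of $\mathcal H_j$ is at most $(3d)^{d^2}2^{jd^2(d+4)/2}$.*

**Proof:** The least singular value $s$ of $H_0$ is at least $4^d\nu_j/a_j^{d-1}$. Round the entries of $H_0/2$ to $\eta_j\mathbb Z$. This gives $H=H_0/2+R$ with $\|R\|\le d\eta_j/2\le s/8$. The singular values of $H_0^{-1}H$ lie in $[3/8,5/8]$, so $HB\subset H_0B$ and $|\det H|\ge\nu_j$. For the last claim of (i), take $H_0=4\varepsilon_JI$.

Since $nr_n^{d+4}=1$, we have $a_j^d/\nu_j\le2^{j(d+4)/2}$. Each entry of a matrix in $\mathcal H_j$ takes at most $1+2d\,a_j^d/\nu_j$ values, which gives (ii). $\square$

## 3 Consistency

For $1\le p<\infty$ define
$$R_{n,p}=\begin{cases}n^{-2p/(d+4)}&\text{if }p<d+4,\\ n^{-2}(\log n)^{d+3}&\text{if }p=d+4,\\ (\log n/n)^{(p+d)/(d+2)}&\text{if }p>d+4.\end{cases}$$

**Theorem 3.1** *For every $L>0$ and $1\le p<\infty$ there is a constant $C$ such that, for $n\ge n_0$,*
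$$\sup_{f\in\mathcal S(L)}\mathbb E_f\|\hat f_n-f\|_p^p\le CR_{n,p}.$$
*The same bound holds for $\hat f_n^-$ on $\mathcal S^-(L)$. In particular, in every dimension,*
$$\sup_{f\in\mathcal S(L)}\mathbb E_f\|\hat f_n-f\|_2^2\le Cn^{-4/(d+4)}.$$

Creases of both signs can be handled at the cost of a less explicit estimator.

**Theorem 3.2** *For every $L>0$ and $1\le p<\infty$ there is an estimator $\tilde f_n$, depending on $L$ and $p$ and taking values in $\mathcal D(L)$, such that for $n\ge n_0$,*
$$\sup_{f\in\mathcal D(L)}\mathbb E_f\|\tilde f_n-f\|_p^p\le CR_{n,p}.$$

The proofs rest on three lemmas. The first says that a convex function is nearly affine on a large ellipsoid about most points. The second turns this into a bound on the bias, and the third bounds the stochastic error. The square on $\nu$ in the first lemma is what produces the threshold $d+4$.

**Lemma 3.3** *Let $u$ be convex and $\Lambda$-Lipschitz on $\mathbb R^d$, and let $\varepsilon,\nu>0$. There is a closed set $N$ with*
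$$\lambda(N)\le C_d\,\Lambda^d\nu^2\varepsilon^{-d}$$
*such that for each $y\notin N$ there is a matrix $G$ with $|\det G|=\nu$ and $\delta_0u(y,z)\le2\varepsilon$ for all $z\in GB$. The constant $C_d$ depends only on $d$.*

**Proof:** Let $u^*$ be the Legendre transform of $u$. It is bounded below, and it is infinite outside $\Lambda B$. Put
$$e_y(q)=u(y)+u^*(q)-\langle y,q\rangle\ge0,\qquad P(y)=\{q:e_y(q)\le\varepsilon\}.$$
The set $P(y)$ is compact and convex, and $e_y$ vanishes on the subdifferential $\partial u(y)$.

*Step 1: $P(y)$ has small volume for most $y$.* If the domain of $u^*$ is a null set, then $\lambda(P(y))=0$ for all $y$ and we take $N=\emptyset$. Otherwise define the smooth function
$$\Psi(y)=\varepsilon\log\int\exp\Big(\frac{\langle y,q\rangle-u^*(q)}\varepsilon\Big)dq.$$
Let $\mu_y$ be the probability measure with density proportional to $\exp(-e_y/\varepsilon)$. Its mean is $\nabla\Psi(y)$, and its covariance is the positive definite matrix $\Sigma_y=\varepsilon\nabla^2\Psi(y)$. So $\nabla\Psi$ is injective with values in $\Lambda B$, and by change of variables
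$$\int_{\mathbb R^d}\det\nabla^2\Psi(y)\,dy\le\lambda(B)\Lambda^d.\tag{7}$$

The function $\exp(-e_y/\varepsilon)$ is at most $1$ everywhere and at least $1/e$ on $P(y)$. Hence the density of $\mu_y$ is at most $e/\lambda(P(y))$. By Markov's inequality, the ellipsoid $\nabla\Psi(y)+\sqrt{2d}\,\Sigma_y^{1/2}B$ has $\mu_y$-measure at least $1/2$. Comparing these two facts gives
$$\lambda(P(y))^2\le C_d\det\Sigma_y=C_d\,\varepsilon^d\det\nabla^2\Psi(y).$$
Let $N=\{\det\nabla^2\Psi\ge c_d\varepsilon^d/\nu^2\}$. By (7), $N$ has the required measure. If $c_d$ is small enough, then
$$\lambda(P(y))<\lambda(B)\Big(\frac\varepsilon{3d}\Big)^d\frac1\nu\qquad(y\notin N).\tag{8}$$

*Step 2: choice of $G$.* Fix $y\notin N$, and enlarge $P(y)$ slightly to a convex body $P'$ with nonempty interior that still satisfies (8). By the theorem of John (1948), there are a point $q_*$ and a matrix $T$ with $q_*+TB\subset P'\subset q_*+d\,TB$. The matrix $(\varepsilon/3d)(T^{-1})^\top$ has determinant at least $\nu$ in absolute value. Multiply it by a scalar in $(0,1]$ to obtain $G$ with $|\det G|=\nu$. Then
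$$|\langle q-q',z\rangle|\le2\varepsilon/3\qquad(q,q'\in P(y),\ z\in GB).\tag{9}$$

*Step 3: the second difference.* Let $z\in GB$, $q_0\in\partial u(y)$ and $q\in\partial u(y+z)$. Put $\rho=u(y+z)-u(y)-\langle q_0,z\rangle\ge0$. Since $u^*(q)=\langle y+z,q\rangle-u(y+z)$, we have
$$e_y(q)+\rho=\langle q-q_0,z\rangle.$$
Suppose that $e_y(q)>\varepsilon$. By convexity of $e_y$, the point $q_1=q_0+\varepsilon(q-q_0)/e_y(q)$ lies in $P(y)$. It satisfies $\langle q_1-q_0,z\rangle\ge\varepsilon$, contrary to (9). Thus $q\in P(y)$, and (9) gives $\rho\le\varepsilon$. Adding the same inequality for $-z$ finishes the proof. $\square$

**Lemma 3.4** *Let $w$ be $L$-semiconvex. There is a Borel map $j_w:M\to\{1,\dots,J\}$ with the following properties, in which $C$ does not depend on $w$.*

*(i) For each $x$, with $j=j_w(x)$, some $H\in\mathcal H_j$ satisfies $\delta w(x,z)\le C\varepsilon_j$ for all $z\in HB$.*

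*(ii) $\int_M\varepsilon_{j_w(x)}^p\,dv_g(x)\le CR_{n,p}$.*

**Proof:** For each $j\le J$ we construct a Borel set $N_j\subset M$ outside which a matrix as in (i) exists. By Propositions 2.2(i) and 2.3(i), we may take $N_J=\emptyset$.

Let $j<J$. Fix a chart, let $u$ be as in Proposition 2.2(ii), and put $\nu=(4\Gamma)^d\nu_j$. Suppose that for a point $y=\varphi(x)\in B$ we have a matrix $G$ with
$$|\det G|=\nu,\qquad\|G\|\le a_j/\Gamma,\qquad\delta_0u(y,\cdot)\le C\varepsilon_j\ \text{ on }GB.\tag{10}$$
Then $H_0=T_x^{-1}G$ satisfies the hypotheses of Proposition 2.3(i). Since $a_j^2\le\varepsilon_j$, Proposition 2.2(ii) shows that the resulting $H\in\mathcal H_j$ is as required. We obtain (10) in two ways.

*All levels.* Let $Q$ be a fixed convex Lipschitz function equal to $|y|^2$ on $2B$. Apply Lemma 3.3, with $\varepsilon=\varepsilon_j$, to $u+\Gamma^2jQ$, whose Lipschitz constant is at most $Cj$. The exceptional set has measure at most $Cj^d\nu_j^2\varepsilon_j^{-d}$.

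Let $y\in B$ lie outside this set. Both summands have nonnegative second differences, so $\delta_0u(y,\cdot)\le2\varepsilon_j$ on $GB$. Moreover $\Gamma^2j|z|^2\le\varepsilon_j$ for $z\in GB\cap B$. As $a_j/\Gamma<1$ and $GB$ is star-shaped, this forces $\|G\|\le a_j/\Gamma$. So (10) holds.

*Top levels.* Apply Lemma 3.3 to $u$ itself. The exceptional set now has measure at most $C\nu_j^2\varepsilon_j^{-d}$. We may take $G$ symmetric positive definite, with eigenvalues $s_i$. Since $j<J$, we have $\nu>\varepsilon_j^d$. We can therefore choose numbers $s_i'$ with
$$\varepsilon_j\le s_i'\le\max(s_i,\varepsilon_j),\qquad\prod_is_i'=\nu.$$
Let $G'$ have these eigenvalues and the eigenvectors of $G$. Then $G'B\subset GB+\varepsilon_jB$, so the Lipschitz bound gives $\delta_0u(y,\cdot)\le C\varepsilon_j$ on $G'B$. Also $\|G'\|\le\nu/\varepsilon_j^{d-1}$. Thus $G'$ satisfies (10) provided that
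$$\Gamma(4\Gamma)^d\,\nu_j/\varepsilon_j^d\le(j\varepsilon_j)^{-1/2}.$$
Here $\nu_j/\varepsilon_j^d\le2^{(d+2)(J-j)}$ and $j\varepsilon_j\le J\varepsilon_J$. By (5), after increasing $n_0$, the condition holds whenever $J-j\le c_0\log n$, for some $c_0>0$ depending only on $d$.

*Summation.* Note that $\nu_j^2\varepsilon_j^{-d}=A^2j^22^{-(d+4)j}$. Taking the union of the exceptional sets over the charts, we get
$$v_g(N_j)\le C\tau_j2^{-(d+4)j},\qquad\tau_j=\begin{cases}j^2&\text{if }J-j\le c_0\log n,\\ j^{d+2}&\text{otherwise.}\end{cases}$$
Let $j_w(x)$ be the least $j$ with $x\notin N_j$. Then (i) holds, and
$$\int_M\varepsilon_{j_w(x)}^p\,dv_g\le V\varepsilon_1^p+\sum_{j<J}\varepsilon_{j+1}^pv_g(N_j)\le Cr_n^{2p}\sum_{j\le J}\tau_j2^{(p-d-4)j}.\tag{11}$$
For $p<d+4$ the last sum is bounded. For $p=d+4$ it is at most $J^{d+3}$. For $p>d+4$ it is at most $CJ^22^{(p-d-4)J}$, since the levels with $J-j>c_0\log n$ carry an additional negative power of $n$. In that case the right side of (11) is at most $C\varepsilon_J^p\nu_J^2\varepsilon_J^{-d}\le C\varepsilon_J^{p+d}$. In all three cases it is at most $CR_{n,p}$. $\square$

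**Lemma 3.5** *For any density $f$ and any $x\in M$, the variable*
$$\xi(x)=\max_{j\le J}\ \max_{H\in\mathcal H_j}\Big(\frac{|f_H(x)-K_Hf(x)|}{1+K_Hf(x)}-\frac{\varepsilon_j}4\Big)_+$$
*satisfies $\mathbb E_f\,\xi(x)^p\le CR_{n,p}$.*

**Proof:** Fix $H\in\mathcal H_j$ and let $m=K_Hf(x)$. The estimator $f_H(x)$ is an average of $n$ independent variables in $[0,b]$, where $b=2\sup K/\nu_j$. Each has mean $m$ and variance at most $bm$. Bernstein's inequality gives
$$\mathbb P_f\big(|f_H(x)-m|\ge t(1+m)\big)\le2\exp\Big(-\frac{nt^2}{2b(1+t)}\Big).$$
Take $t=s\varepsilon_j/4$ with $s\ge1$. Then $1+t\le2s$, and the choice of $A$ makes the right side at most $2\exp(-(d+4)^3js)$. Integrating over $s$, we find that the $p$-th moment of the term indexed by $H$ is at most $C\varepsilon_j^p\exp(-(d+4)^3j)$. Summing with Proposition 2.3(ii) gives
$$\mathbb E_f\,\xi(x)^p\le Cr_n^{2p}\sum_{j\le J}2^{(p-d-5)j}.$$
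This is at most a constant times the right side of (11). $\square$

**Proof of Theorem 3.1:** Let $f\in\mathcal S(L)$ and fix $x$. For every $j\le J$ and $H\in\mathcal H_j$, with $m=K_Hf(x)$,
$$|f_H(x)-m|\le(1+m)\varepsilon_j/4+b_L\xi(x).\tag{12}$$
By (1) and (4), $m\ge f(x)-L\varepsilon_j/(2j)$. Since $(1+\varepsilon_j)(1-\varepsilon_j/4)\ge1+\varepsilon_j/2$, it follows that
$$\begin{aligned}(1+\varepsilon_j)(1+f_H(x))&\ge1+m+\frac{\varepsilon_j}2-2b_L\xi(x)\\&\ge1+f(x)+\frac{\varepsilon_j}2\Big(1-\frac Lj\Big)-2b_L\xi(x).\end{aligned}$$
The term containing $1-L/j$ is nonnegative for $j\ge L$, and it is at least $-L2^Lr_n^2$ for $j<L$. Minimizing over $j$ and $H$ yields
$$\hat f_n(x)-f(x)\ge-Cr_n^2-C\xi(x).$$

In the other direction, take $j=j_f(x)$ and the matrix $H$ of Lemma 3.4(i). By (4), $m\le f(x)+C\varepsilon_j$. Then (6) and (12) give
$$\hat f_n(x)-f(x)\le C\varepsilon_{j_f(x)}+C\xi(x).$$
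As $r_n^2\le\varepsilon_{j_f(x)}$, we have $|\hat f_n-f|\le C(\varepsilon_{j_f}+\xi)$. Lemmas 3.4(ii) and 3.5 now prove the bound.

For $f\in\mathcal S^-(L)$, (12) gives $(1-\varepsilon_j)(1+f_H(x))\le1+m-\varepsilon_j/2+b_L\xi(x)$, while $m\le f(x)+L\varepsilon_j/(2j)$. This bounds $\hat f_n^--f$ from above. Lemma 3.4 applied to $w=-f$ bounds it from below, and the conclusion follows in the same way. $\square$

**Remark 3.6** The estimator $\hat f_n$ is nonnegative. To obtain a density, divide it by its integral if that integral is at least $1/2$, and replace it by $1/V$ otherwise. Since $|\int\hat f_n\,dv_g-1|\le C\|\hat f_n-f\|_p$, this multiplies the $L^p$ error by at most a constant.

**Proof of Theorem 3.2:** For $h\in\mathcal D(L)$ put
$$Z_h(x)=\max_{j\le J}\ \max_{H\in\mathcal H_j}\big(|f_H(x)-K_Hh(x)|-b_L\varepsilon_j\big)_+.$$
Let $\tilde f_n$ minimize $\|Z_h\|_p$ over a fixed finite subset of $\mathcal D(L)$ that is $1/n$-dense for the uniform norm. Inequality (12) holds for $f\in\mathcal D(L)$ and gives $Z_f\le b_L\xi$. Also $|Z_h-Z_{h'}|\le\|h-h'\|_\infty$. Hence
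$$\|Z_{\tilde f_n}\|_p\le b_L\|\xi\|_p+C/n.$$

Write $f=w_1-w_2$ and let $h=w_3-w_4$ be any element of $\mathcal D(L)$, where each $w_i$ is $L$-semiconvex. Apply Lemma 3.4 to the $4L$-semiconvex function $w=w_1+w_2+w_3+w_4$. For each $i$,
$$-L|z|^2\le\delta w_i(x,z)\le\delta w(x,z)+3L|z|^2.$$
So for $j=j_w(x)$ and the corresponding $H$, (4) shows that $|K_Hf(x)-f(x)|$ and $|K_Hh(x)-h(x)|$ are both at most $C\varepsilon_j$. Comparing $K_Hf(x)$ and $K_Hh(x)$ with $f_H(x)$, we obtain
$$|h-f|\le C\varepsilon_{j_w}+Z_f+Z_h.$$
The bound of Lemma 3.4(ii) is uniform in $w$, so we may take $h=\tilde f_n$. This gives
$$\|\tilde f_n-f\|_p\le C\big(R_{n,p}^{1/p}+\|\xi\|_p+1/n\big),$$
and Lemma 3.5 completes the proof. $\square$

## 4 Lower bounds

**Theorem 4.1** *Let $L>0$ and $1\le p<\infty$. For all large $n$, the maximal risk $\sup_f\mathbb E_f\|\hat f-f\|_p^p$ of any estimator $\hat f$ is at least*

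*(i) $c\,n^{-2p/(d+4)}$ on the smooth densities with $-Lg\le\nabla^2f\le Lg$;*

*(ii) $c\,n^{-(p+d)/(d+2)}$ on $\mathcal S(L)$, and likewise on $\mathcal S^-(L)$;*

*(iii) $c\,(\log n/n)^{(p+d)/(d+2)}$ on $\mathcal D(L)$.*

Thus Theorem 3.1 is optimal for $p<d+4$, and Theorem 3.2 is optimal for all $p\ne d+4$. Moreover, $(p+d)/(d+2)<2p/(d+4)$ exactly when $p>d+4$. In that range the rate $n^{-2p/(d+4)}$ cannot be attained under a one-sided bound.

In the proofs we fix one chart, in which $dv_g=\vartheta(y)dy$, and a smooth function $\chi\ge0$ supported in $2B$ and equal to $1$ on $B$. For $u$ supported in $2B$, let
$$f[u]=\frac1V+a\Big(u\circ\varphi-\frac1V\int_Mu\circ\varphi\,dv_g\Big),$$
where $a>0$ is a small constant. Let $k$ range over functions that are uniformly bounded, Lipschitz and semiconvex on $3B$. Then the products $\chi k$ satisfy the hypotheses of Proposition 2.2(iii) with a common $\Lambda$. So for small $a$ we have $f[\chi k]\in\mathcal S(L)$ and $f[\chi k]\ge1/(2V)$.

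**Proof of Theorem 4.1:** All the densities below are at least $1/(2V)$, so their Kullback–Leibler divergences are at most $2V$ times their squared $L^2$ distances. We use the testing bounds of Le Cam, Assouad and Fano (Tsybakov, 2009, Chapter 2).

(i) Let $r=r_n$, and let $\psi\ne0$ be smooth, supported in $B$, with zero integral. Take $\asymp r^{-d}$ points $y_i\in\frac12B$ at mutual distances at least $3r$. For signs $\sigma_i$, consider
$$f\Big[\sum_i\sigma_ir^2\psi((y-y_i)/r)/\vartheta(y)\Big].$$
The Hessians of these densities are bounded by $Ca$. Changing one sign gives a divergence of at most $Ca^2/n$. It changes the density only on one ball, by an amount whose $L^p$ norm has $p$-th power of order $r^{2p+d}$. Assouad's lemma gives the bound $cr^{2p}$.

(ii) Let $r=n^{-1/(d+2)}$. The densities $f[\chi|y|]$ and $f[\chi\max(|y|,r)]$ belong to $\mathcal S(L)$. Their difference is $a(r-|y|)_+$ up to an additive constant of order $r^{d+1}$. So their divergence is at most $Cr^{d+2}=C/n$, and their $L^p$ distance is at least $cr^{1+d/p}$. Le Cam's two-point bound applies. For $\mathcal S^-(L)$, change the sign of $a$.

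(iii) Let $r=(c_1\log n/n)^{1/(d+2)}$ and take points $y_i$ as in (i) for this $r$. Since
$$(r-|y-y_i|)_+=\chi\max(|y-y_i|,r)-\chi|y-y_i|,$$
the densities $f[(r-|y-y_i|)_+]$ belong to $\mathcal D(L)$. Their mutual $L^p$ distances are at least $cr^{1+d/p}$. The divergences between the laws of the samples are at most $Cc_1\log n$, and the logarithm of the number of densities is of order $\log n$. For small $c_1$, Fano's lemma gives the bound. $\square$

The next result explains why the bandwidth in (6) varies with the point and the direction. An estimator is *linear* if it has the form $n^{-1}\sum_iW(x,X_i)$ for some measurable $W$, which may depend on $n$.

**Proposition 4.2** *Let $L>0$.*

*(i) The minimax mean integrated squared error of linear estimators on $\mathcal S(L)$ is of exact order $n^{-3/(d+3)}$. Pelletier's estimator with $r=n^{-1/(d+3)}$ attains this order.*

*(ii) There are $f\in\mathcal S(L)$ and $r_2>0$ such that, for all large $n$ and every deterministic Borel function $r:M\to(0,r_2]$,*
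$$\mathbb E_f\int_M\big(f_{r(x)I}(x)-f(x)\big)^2dv_g(x)\ge c\,n^{-3/(d+2)}.$$
*This is of larger order than $n^{-4/(d+4)}$ when $d\ge5$.*

**Proof:** (i) The bias $\beta$ of $f_{rI}$ has integral zero, because $f_{rI}$ is a density. It satisfies $\beta\ge-Lr^2/2$ by (4), so $\int|\beta|\,dv_g\le LVr^2$. Also $|\beta|\le Cr$ by Proposition 2.2(i). Hence $\int\beta^2dv_g\le Cr^3$. The variance is at most $C/(nr^d)$, which gives the upper bound.

For the lower bound, consider a linear estimator with finite maximal risk. Let $k(s)=|s|\psi(s)$, where $\psi$ is smooth, compactly supported and equal to $1$ near $0$. Then $k''$ is twice the Dirac mass at $0$ plus a bounded, compactly supported function. So $k$ is semiconvex, and $|\hat k(s)|\ge s^{-2}$ for $|s|\ge s_0$, for some $s_0>0$. For a unit vector $\omega$ and $t\in\mathbb R$, let
$$f_{\omega,t}=f[\chi(y)k(\langle\omega,y\rangle-t)]\in\mathcal S(L).$$
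This is the uniform density when $|t|$ exceeds a fixed constant. Let $\beta_{\omega,t}$ be the bias under $f_{\omega,t}$, and $\beta_0$ the bias under the uniform density.

Fix $x$ with $y_x=\varphi(x)\in B$ and $W(x,\cdot)\in L^2(M)$; the latter holds for almost every $x$. Let $\bar W_x$ be the average of $W(x,\cdot)$ over $M$, and put
$$m_x(y)=\chi(y)\vartheta(y)\big(W(x,\varphi^{-1}y)-\bar W_x+1/V\big).$$
Then
$$\beta_{\omega,t}(x)-\beta_0(x)=a\Big(\int m_x(y)k(\langle\omega,y\rangle-t)\,dy-k(\langle\omega,y_x\rangle-t)\Big).$$
Plancherel's theorem in $t$, followed by polar coordinates, gives
$$\iint|\beta_{\omega,t}(x)-\beta_0(x)|^2dt\,d\omega\ge c\int_{|\zeta|\ge s_0}|\zeta|^{-d-3}\big|\hat m_x(\zeta)-e^{-i\langle\zeta,y_x\rangle}\big|^2d\zeta.$$
Under the uniform density, the variance at $x$ is at least $cn^{-1}\int|\hat m_x|^2d\zeta-C/n$. At every $\zeta$, one of $|\hat m_x(\zeta)|$ and $|\hat m_x(\zeta)-e^{-i\langle\zeta,y_x\rangle}|$ is at least $1/2$. So for large $n$ the sum of the double integral and the variance is at least
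$$c\int_{|\zeta|\ge s_0}\min(|\zeta|^{-d-3},n^{-1})\,d\zeta-C/n\ge c\,n^{-3/(d+3)}.$$
The integral of this sum over $x\in\varphi^{-1}(B)$ is at most a constant times the maximal risk. This proves (i).

(ii) Take $f=f[\chi|y^1|]$, where $y^1$ is the first coordinate, and let $\rho=n^{-1/(d+2)}$. By (2), for $y\in\frac12B$ and $r\le r_2$ with $r_2$ small, the bias of $f_{rI}(x)$ is at least $a(c_2r-2|y^1|)$ for some $c_2>0$. Consider the points with $|y^1|\le c_2\rho/4$.

If $r(x)\ge\rho$, the squared bias at such a point is at least $c\rho^2$. If $r(x)<\rho$, the variance is at least $n^{-1}(c\rho^{-d}-C)$, which is at least $c\rho^2$ for large $n$. These points form a set of volume at least $c\rho$. Hence the risk is at least $c\rho^3$. $\square$

## 5 Concluding Remarks

Theorem 3.1 shows that a one-sided bound on the Hessian suffices for the rate of Pelletier's theorem, and for its $L^p$ analogue when $p<d+4$. Two logarithmic gaps remain. On $\mathcal S(L)$ and $\mathcal S^-(L)$ with $p\ge d+4$, and on $\mathcal D(L)$ with $p=d+4$, our upper and lower bounds agree only up to a power of $\log n$.

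By Proposition 2.3(ii), the minimum in (6) runs over $O(n^{d^2})$ matrices for fixed $d$. We have not tried to reduce this number or the constant $A$, and both would have to be much smaller in practice. It would also be of interest to find a pointwise selection rule, as simple as (6), that attains the rate of Theorem 3.2 for densities with creases of both signs.
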